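\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,total={6.25in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\Si{\Sigma}
\def\Om{\Omega}
\def\R{\mathbb R}
\def\cE{\mathcal E}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large Structural Zeros That Depend on the Taxa Present:\\ From $\log d$ to $e^{\Theta(d)}$ Samples for Banded Gaussian Covariance Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kaul, Davidov and Peddada (2016) showed that order $\log d$ specimens suffice to estimate a sparse Gaussian covariance or precision matrix of $d$ taxa in the presence of structural zeros, provided that every pair of taxa co-occurs often enough. In their model the zeros are unrelated to the abundances. We let the zeros depend arbitrarily on the abundances of the taxa that are present, which is general non-monotone missingness at random. Suppose that the covariance or the precision matrix is banded, that the precision eigenvalues lie in $[1,K]$ with $K>1$, and that every pair co-occurs with probability at least $1-\eta>0$. If $\eta\le 1/\{400K\log(eK)\}$, the complete data spectral norm rate $\sqrt{\log d/n}$ is attainable without knowing the mechanism. If $\eta\ge\min\{2/3,\,13\log(eK)/K\}$ and the bandwidth is a large enough constant depending on $K$, the minimax sample size for a fixed small accuracy is $e^{\Theta(d)}$. The lower bound holds even when the mechanism is known and there are only two candidate matrices. For approximately sparse matrices and a small constant co-occurrence probability, a mechanism that admits taxa one at a time already forces $e^{cd/\log d}$ specimens.
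\end{abstract}

\noindent{\bf Keywords:} Structural zeros, Missing at random, High dimension, Sparsity, Minimax lower bounds.

\section{Introduction}

Sparsity is what makes covariance estimation feasible when the number of variables $d$ exceeds the sample size $n$. With complete Gaussian data, a well conditioned covariance or precision matrix with boundedly many nonzero entries per row can be estimated once $n$ is a large multiple of $\log d$ [Bickel and Levina, 2008; Cai, Liu and Luo, 2011].

Microbiome data are not complete, because many taxa are absent from any one specimen. Kaul, Davidov and Peddada (2016), henceforth KDP, modelled these structural zeros on the principle that an absent taxon has no effect on the rest of the specimen. They proved that the $\log d$ sample size survives under one simple condition: each pair of taxa is present together with probability bounded below.

The model of KDP also prevents the taxa that are \emph{present} from affecting the zeros. Their principle does not require this, and ecologically it is a strong restriction, since an abundant resident can exclude a newcomer or help it to settle [Fukami, 2015]. If the probability of a configuration may depend on the abundances of the taxa present in it, and on no others, one obtains exactly the missing at random (MAR) condition of Rubin (1976). We ask whether pairwise co-occurrence is still enough.

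Related work falls into three groups. The first obtains high dimensional rates when the pattern is independent of the values [Loh and Wainwright, 2012; Lounici, 2014; Cai and Zhang, 2016]. The second treats MAR. St\"adler and B\"uhlmann (2012) proposed a penalized likelihood algorithm, and Ch\'erief-Abdellatif and N\"af (2026) and Zou et al.\ (2026) obtained nonparametric rates under general MAR in fixed dimension. The third group allows dependence on the hidden values. Bhattacharyya et al.\ (2025) showed that under known self-censoring, pairwise co-occurrence suffices to learn a Gaussian from polynomially many samples. Caramanis, Kalavasis and Kouridakis (2026) proved lower bounds exponential in $d$ for means and regression coefficients, using an unknown mechanism that is not MAR.

MAR is usually regarded as the benign case, because the mechanism drops out of the likelihood. We show that it can nevertheless raise the sample size for banded, well conditioned matrices from $\log d$ to $e^{\Theta(d)}$, which is also the order needed with no sparsity at all. This happens with a single known mechanism. For a large enough fixed condition number, it happens while every pair is present in $99\%$ of specimens. We also locate the onset of this behaviour. For banded matrices it occurs when the frequency of zeros is, up to logarithmic factors, the reciprocal of the condition number. Below that level we recover the entrywise and spectral rates of KDP under every MAR mechanism.

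\section{Notations and Framework}

For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_1$ is the sum of the absolute entries, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For a vector, $\|\cdot\|$ is the Euclidean norm. A matrix $Q$ is $b$-banded if $Q_{jk}=0$ for $|j-k|>b$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $d$ or $n$.

Let $X\sim N(\mu,\Si)$ be a vector of $d\ge2$ transformed abundances, such as log ratios to a reference taxon. Write $\theta=(\mu,\Si)$ and $\Om=\Si^{-1}$, and let $p_{\theta,A}$ be the density of the subvector $X_A$. A \emph{mechanism} is a family of measurable functions $g_A:\R^A\to[0,1]$, $A\subseteq\{1,\dots,d\}$, such that
\begin{equation}\label{mar}
\sum_A g_A(x_A)=1\qquad\text{for every }x\in\R^d .
\end{equation}
Given $X=x$, the set of taxa present is $A$ with probability $g_A(x_A)$. The observation $(A,X_A)$ then has density $g_A(x_A)p_{\theta,A}(x_A)$, in which no absent abundance appears. We call its law $P_{\theta,g}$. Constant functions $g_A$ give the model of KDP. By Bayes' formula, the law of $X_{A^c}$ given $(A,X_A)$ is the ordinary Gaussian conditional law given $X_A$. We use this fact throughout.

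A mechanism is \emph{sequential} if it admits taxa one at a time, choosing the next taxon or stopping by a randomized rule that sees only the abundances already admitted. Not every mechanism has this form [Robins and Gill, 1997].

We observe $n$ independent specimens. As in KDP, specimen $i$ may have its own mechanism $g^{(i)}$, for instance through covariates. Let $\bar P$ and $\bar E$ refer to a specimen whose index is drawn uniformly. Our assumptions are the following.

\begin{description}
\item[(A1)] $\bar P(l\in A,\ m\in A)\ge\delta$ for all $1\le l,m\le d$, where $\delta>0$. We write $\eta=1-\delta$.
\item[(A2)] With $\Theta_K=\{\theta:\|\mu\|_\infty\le K,\ I\preceq\Om\preceq KI\}$, the parameter lies in a given class $\mathcal B$, which is one of
\[
\mathcal M(b,K)=\{\theta\in\Theta_K:\Si\text{ is $b$-banded}\},\quad
\mathcal U(b,K)=\{\theta\in\Theta_K:\Om\text{ is $b$-banded}\}.
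\]
\end{description}
Condition (A1) is the co-occurrence condition of KDP, and banded matrices are their first example of sparsity. Lower bounds under (A2) carry over to any larger sparsity class.

\section{Estimation of the Covariance and Precision Matrices}

Let $n^*(d)$ be the least $n$ for which some estimator satisfies $\|\hat\Si-\Si\|_2\le\varepsilon$ with probability at least $3/4$, for every $\theta\in\mathcal B$ and all mechanisms that satisfy (A1) at $\theta$.

\begin{thm}\label{main}
For every $K>1$ there are $b_0(K)$ and $\varepsilon_0(K)>0$ with the following property. Fix $b\ge b_0$, $0<\varepsilon\le\varepsilon_0$, $0\le\eta<1$ and either class in (A2). As $d\to\infty$,
\begin{align*}
n^*(d)&\asymp\log d &&\text{if}\quad \eta\le\frac1{400K\log(eK)},\\
\log n^*(d)&\asymp d &&\text{if}\quad \eta\ge\min\Big\{\frac23,\ \frac{13\log(eK)}K\Big\}.
\end{align*}
The same holds with $\Om$ in place of $\Si$, and with $\|\cdot\|_\infty$ in place of $\|\cdot\|_2$.
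\end{thm}

The next two subsections give the finite sample results behind this theorem. All proofs are in the Appendix.

\subsection{Rare Zeros}

KDP average over the specimens in which a given pair is present. Under \eqref{mar} such averages are biased in general. Nor can one treat a few taxa at a time by likelihood, since MAR is not inherited by subvectors. We use instead the fixed point equations of the EM algorithm [Dempster, Laird and Rubin, 1977]. Write $\avg$ for the average over the $n$ specimens, and put
\[
r(\theta')=\max\Big\{\big\|\avg E_{\theta'}[X-\mu'\mid X_A]\big\|_\infty,\
\big\|\avg E_{\theta'}[(X-\mu')(X-\mu')^T\mid X_A]-\Si'\big\|_\infty\Big\}.
\]
Let $\hat\theta$ minimize $r$ over the compact set $\mathcal B$. This estimator does not involve the mechanisms.

\begin{thm}\label{easy}
Assume (A1), (A2) and $K\eta\log(e/\eta)\le1/50$. There is $C=C(K,b)$ such that, if $n\ge C\log d$, then with probability at least $1-d^{-2}$,
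\[
\|\hat\mu-\mu\|_\infty+\|\hat\Si-\Si\|_2+\|\hat\Om-\Om\|_2\le C\sqrt{\frac{\log d}n}.
\]
\end{thm}

The condition on $\eta$ involves neither $b$ nor $d$, and no specimen has to be complete.

\subsection{Frequent Zeros}

Put $\delta_K=\max\{1/3,\ 1-13\log(eK)/K\}$.

\begin{thm}\label{hard}
For every $K>1$ there are positive $b_0,c_0,d_0$, depending only on $K$, with the following property. For $d\ge d_0$ there are parameters $\theta^\pm=(0,\Si^\pm)\in\mathcal M(b_0,K)\cap\mathcal U(b_0,K)$ and one mechanism $g$, satisfying (A1) with $\delta=\delta_K$ at both parameters, such that
\[
\|\Si^+-\Si^-\|_\infty\ge c_0,\qquad \|\Om^+-\Om^-\|_\infty\ge c_0,\qquad
d_{TV}(P_{\theta^+,g},P_{\theta^-,g})\le e^{-c_0d}.
\]
\end{thm}

The two models consist of two communities joined by a positive or a negative link. The data carry information about the sign only if two conditional means, one for each community, are both nonzero. Although the matrices are banded, these conditional means depend on arbitrarily distant taxa once some taxa are absent, with weights that decay at most geometrically. The mechanism uses these weights to bring one conditional mean exponentially close to zero. It is known that random subset sums approximate a target to exponential accuracy [Lueker, 1998]. The difficulty here is to select the subset without looking at the values left out, and Lemma \ref{tune} does this.

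\begin{cor}\label{cor}
Let $d\ge d_0$ and $2\le n\le e^{c_0d}/4$. Every estimator has $\|\hat\Si-\Si\|_\infty\ge c_0/2$ with probability at least $3/8$ under one of these two models. Moreover, over $\mathcal M(b_0,K)\cap\mathcal U(b_0,K)$ and mechanisms satisfying (A1) with $\delta=\delta_K^2$,
\[
\inf_{\hat\Si}\ \sup\ E\,\frac1d\|\hat\Si-\Si\|_F^2\ge\frac{c(K)}{\log n}.
\]
Both statements also hold for $\Om$.
\end{cor}

Thus the guarantees of KDP do not extend to MAR in any of the three norms they considered. The next result shows that the exponent $d$ is of the right order. It needs no sparsity.

\begin{thm}\label{upper}
There is an estimator, not involving the mechanisms, such that for every $\theta\in\Theta_K$, under (A1), with probability at least $3/4$,
\[
\|\hat\Si-\Si\|_2^2+\|\hat\Om-\Om\|_2^2\le C(K)\,\frac{32^d\,d^4\log(dn)}{\delta^5\,n}.
\]
\end{thm}

\subsection{Sequential Mechanisms}

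The mechanism of Theorem \ref{hard} admits many taxa at once. A community that is assembled one taxon at a time can be almost as uninformative, within the approximately sparse classes of KDP.

\begin{thm}\label{seq}
There are absolute constants $\delta_0,c>0$ with the following property. For every $K>1$ and all large $d$, there are two centered Gaussian laws and one sequential mechanism, satisfying (A1) with $\delta=\delta_0$ under both laws, such that:
\begin{enumerate}
\item[(i)] $\Si^\pm$ have condition number at most $K$, and for each $q\in(0,1]$ every row $v$ of $\Si^\pm$ and $\Om^\pm$ has $\sum_j|v_j|^q\le C(q)$;
\item[(ii)] $\|\Si^+-\Si^-\|_\infty$ and $\|\Om^+-\Om^-\|_\infty$ are at least $c(K)>0$;
\item[(iii)] the two laws of $(A,X_A)$ are within $e^{-cd/\log d}$ in total variation.
\end{enumerate}
\end{thm}

\begin{rem}\rm
A factor of order $\log^2(eK)$ separates the two ranges of $\eta$ in Theorem \ref{main}, and we do not determine what happens between them. Theorem \ref{easy} uses a known ordering of the taxa, and we do not claim that its estimator is computable in polynomial time. Condition (A1) averages over the abundances. Our lower bounds do not address the stronger requirement that it hold conditionally on every value of $X$.
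\end{rem}

\section{Appendix}

Besides Bernstein's inequality and the lemmas of Le Cam, Fano and Assouad [Tsybakov, 2009], we use the following case of the inequality of Carbery and Wright (2001).

\begin{lem}\label{cw}
There is an absolute constant $C$ such that, for every nondegenerate Gaussian vector $X$, every nonzero polynomial $f$ of degree at most two and every $s>0$,
$P\big(|f(X)|\le s\{Ef(X)^2\}^{1/2}\big)\le C\sqrt s$.
\end{lem}

\subsection{The Lower Bounds}

Consider $2J$ groups of $m$ cells, where each cell $c$ holds three real variables $z_{c1},z_{c2},z_{c3}$. For a unit vector $w\in\R^{2J}$, let $w_c$ be the entry that belongs to the group of $c$. A \emph{selection} $\sigma$ deletes one variable $z_{c\sigma_c}$ from each cell and keeps the other two. Let $\xi_c^\sigma$ be the difference of the two kept variables. For $y\in\R$ put
\[
\Phi_\sigma=y+m^{-1/2}\sum_c w_c\sum_{k\ne\sigma_c}z_{ck}.
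\]

\begin{lem}\label{tune}
Let $0<\beta\le1/e$ and $0<\gamma\le1/10$. There are $m_0(\beta,\gamma)$ and $J_0(\gamma)$ such that the following holds for even $m\ge m_0$ and $J\ge J_0$. If $|w_{2i-1}|\ge\beta^i$ for $1\le i\le J$, there are measurable functions $h_\sigma\ge0$, each depending only on $y$ and the variables kept by $\sigma$, such that:
\begin{enumerate}
\item[(a)] $\sum_\sigma h_\sigma\le1$ for all $y$ and $z$.
\item[(b)] $h_\sigma=0$ unless $|\Phi_\sigma|\le e^{-J/2}$.
\item[(c)] Let $z$ be random. Suppose that for each $\sigma$ the $\xi_c^\sigma$ are i.i.d.\ $N(0,2)$ and independent of $\Phi_\sigma$, and that $\Phi_\sigma$ is Gaussian with mean in $[-\gamma,\gamma]$ and variance in $[\frac23,\frac23(1+v)]$. Then $E\sum_\sigma h_\sigma\ge(1-6\gamma)(1+v)^{-1/2}$.
\end{enumerate}
\end{lem}

\pf{Lemma \ref{tune}}
Let $T=e^J$ and $R=m^{1/8}$, and let $\psi$ be the Fej\'er probability density
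\[
\psi(x)=\frac{1-\cos Tx}{\pi Tx^2}=\frac1{2\pi}\int_{-T}^T\Big(1-\frac{|t|}T\Big)e^{itx}\,dt .
\]
Split the cells into halves $\mathcal C_1,\mathcal C_2$, each containing $m/2$ cells of every group. For $l=1,2$ put
\[
H^l_\sigma(t)=\sum_{c\in\mathcal C_l}\Big(1-\cos\frac{tw_c\xi_c^\sigma}{\sqrt m}\Big),\qquad
Q^l_\sigma=\frac1m\sum_{c\in\mathcal C_l}w_c^2(\xi_c^\sigma)^2\,{\bf 1}\{|\xi_c^\sigma|\le R\}.
\]
Let $\chi_\sigma$ be the indicator that, for both values of $l$,
\begin{equation}\label{cert}
Q^l_\sigma\ge1-\gamma\qquad\text{and}\qquad\int_{R\le|t|\le T}e^{-H_\sigma^l(t)/9}\,dt\le\gamma .
\end{equation}
With $M=(1+3\gamma)\sqrt{3/(4\pi)}$, define
\[
h_\sigma=3^{-2Jm}M^{-1}\chi_\sigma\,\psi(\Phi_\sigma)\,{\bf 1}\{|\Phi_\sigma|\le T^{-1/2}\}.
\]
This uses only $y$ and the kept variables, and (b) holds.

\step{Proof of (a).} Fix $y,z$ and let $E_\sigma$ denote expectation over a uniform selection. It suffices to show $E_\sigma\chi_\sigma\psi(\Phi_\sigma)\le M$. The cells contribute independently to $\Phi_\sigma$. Let $\phi_l$ be the modulus of the characteristic function of the contribution of $\mathcal C_l$. The identity
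\[
\Big|\frac13\sum_{k=1}^3e^{is_k}\Big|^2=1-\frac29\sum_{k<k'}\{1-\cos(s_k-s_{k'})\}
\]
gives, for every selection $\sigma'$,
\begin{equation}\label{cf}
\phi_l(t)\le\exp\{-E_\sigma H^l_\sigma(t)/3\}\le\exp\{-H^l_{\sigma'}(t)/9\}.
\end{equation}
We may assume that $\chi_{\sigma'}=1$ for some $\sigma'$. Then $\int_{R\le|t|\le T}\phi_l\le\gamma$ for $l=1,2$.

Suppose first that $E_\sigma Q^l_\sigma\ge1-2\gamma$ for both $l$. If $|t|\le R$ and $|\xi_c^\sigma|\le R$, the argument of the cosine in $H^l_\sigma$ is at most $m^{-1/4}$ in absolute value. Hence, for large $m$, $E_\sigma H^l_\sigma(t)\ge(1-3\gamma)t^2/2$ on $|t|\le R$. By \eqref{cf},
\[
E_\sigma\psi(\Phi_\sigma)\le\frac1{2\pi}\int_{-T}^T\phi_1\phi_2\le\frac1{2\pi}\Big(\sqrt{\frac{3\pi}{1-3\gamma}}+\gamma\Big)\le M .
\]

Otherwise, say, $E_\sigma Q^1_\sigma<1-2\gamma$. The variance of $Q_\sigma^1$ is at most $R^4/m=m^{-1/2}$. So the event $Q^1_\sigma\ge1-\gamma$, which depends only on the selection in $\mathcal C_1$, has probability at most $\gamma^{-2}m^{-1/2}$. Given the selection in $\mathcal C_1$, the mean of $\psi(\Phi_\sigma)$ is at most $(2\pi)^{-1}\int_{-T}^T\phi_2\le R$. Therefore $E_\sigma\chi_\sigma\psi(\Phi_\sigma)\le\gamma^{-2}m^{-3/8}\le M$ for large $m$.

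\step{Proof of (c).} Fix $\sigma$. As $m\to\infty$, $EQ^l_\sigma\to1$ and ${\rm Var}\,Q^l_\sigma\le6/m$, uniformly in $J$ and $w$. For $\xi\sim N(0,2)$ we have $E\cos s\xi=e^{-s^2}$, and $e^{-x/9}\le1-x/11$ on $[0,2]$. Thus $Ee^{-(1-\cos s\xi)/9}\le e^{-\min(s^2,1)/20}$, and
\[
Ee^{-H^l_\sigma(t)/9}\le\exp\Big\{-\frac1{40}\sum_{j=1}^{2J}\min(t^2w_j^2,m)\Big\}.
\]
Let $R\le|t|\le T$. Every positive integer $i\le\log|t|/\{2\log(1/\beta)\}$ is at most $J$ and satisfies $t^2w_{2i-1}^2\ge|t|\ge R$. So the last sum is at least $80\log|t|$ once $m\ge m_0(\beta,\gamma)$. The integral in \eqref{cert} then has mean at most $2/R$. After enlarging $m_0$, we get $P(\chi_\sigma=1)\ge1-\gamma$ for every $J$.

For $J\ge J_0$, we have $T^{-1/2}\le\gamma$, and $\psi$ puts mass at least $1-4/(\pi\sqrt T)\ge1-\gamma$ on $[-T^{-1/2},T^{-1/2}]$. On that interval the density of $\Phi_\sigma$ is at least $e^{-3\gamma^2}\sqrt{3/\{4\pi(1+v)\}}$. Since $\chi_\sigma$ is independent of $\Phi_\sigma$,
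\[
E\sum_\sigma h_\sigma\ge\frac{(1-\gamma)^2e^{-3\gamma^2}}{(1+3\gamma)\sqrt{1+v}}\ge\frac{1-6\gamma}{\sqrt{1+v}} .
\]
\done

\pf{Theorem \ref{hard}}
Constants depend only on $K$. Choose $0<a\le1/100$ with $(1+2a)^5\le K$, and set
\[
\kappa=(1+2a)^3/K,\qquad\gamma=1/(100K),\qquad k_0=\lceil\log_3K\rceil\le\log(eK).
\]

\step{Step 1: the matrices.} Let $S$ be the $2J\times2J$ matrix with $S_{jk}=1$ if $j$ is odd and $|j-k|=1$, and $S_{jk}=0$ otherwise. Then $S^2=0$ and $\|S\|_2\le2$. Put $L=I+aS$, so that $L^{-1}=I-aS$, and $\Gamma=\kappa LL^T$. Both $\Gamma$ and $\Gamma^{-1}$ are $2$-banded, and
\begin{equation}\label{gam}
\|\Gamma\|_2\le\min(1,2/K),\qquad\|\Gamma^{-1}\|_2\le K/(1+2a).
\end{equation}
A \emph{community} consists of $2J$ groups of $N$ taxa, with $N$ chosen below. Let the columns of $V$ be the indicator vectors of the groups divided by $\sqrt N$, and put
\[
\Si_0=I+V(\Gamma-I)V^T,\qquad\Om_0=\Si_0^{-1}=I+V(\Gamma^{-1}-I)V^T .
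\]
The vector $u=\kappa^{-1/2}V(e_1-ae_2)$ satisfies $\Si_0u=\kappa^{1/2}Ve_1$ and $u^T\Si_0u=1$.

Let $P_0$, with density $p_0$, be the law of two independent communities $X^{(1)},X^{(2)}\sim N(0,\Si_0)$. With $G_l=u^TX^{(l)}$, define the Gaussian densities
\begin{equation}\label{tilt}
p^\pm=\sqrt{1+2a}\;e^{-a(G_1\pm G_2)^2/2}\,p_0\ \le\ (1+a)p_0 .
\end{equation}
For $v_\pm=(u,\pm u)$ and $\tilde v_\pm=(\Si_0u,\pm\Si_0u)$, their precision and covariance matrices are
\[
\Om^\pm=\Om_0\oplus\Om_0+a\,v_\pm v_\pm^T,\qquad
\Si^\pm=\Si_0\oplus\Si_0-\frac a{1+2a}\,\tilde v_\pm\tilde v_\pm^T .
\]
By \eqref{gam}, $I\preceq\Om^\pm\preceq(1+2a)(\Om_0\oplus\Om_0)\preceq KI$. List the first community in reverse order, followed by the second. Then all four matrices are $4N$-banded. Also
\[
\|\Si^+-\Si^-\|_\infty=\frac{2a\kappa}{(1+2a)N},\qquad\|\Om^+-\Om^-\|_\infty=\frac{2a}{\kappa N}.
\]

\step{Step 2: reduction to one conditional mean.} Let $F_l=E_0[G_l\mid X_A]$ and $v_A={\rm Var}_0(G_1\mid X_A)+{\rm Var}_0(G_2\mid X_A)$. Integrating \eqref{tilt} over the absent taxa gives
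\[
\frac{p^\pm_A}{p_{0,A}}=\sqrt{\frac{1+2a}{1+av_A}}\ \exp\Big\{-\frac{a(F_1\pm F_2)^2}{2(1+av_A)}\Big\}.
\]
The right side is an even, $1$-Lipschitz function of $F_1\pm F_2$. Hence, for any mechanism,
\begin{equation}\label{tv}
d_{TV}(P_{\theta^+,g},P_{\theta^-,g})\le E_0\min(|F_1|,|F_2|).
\end{equation}

\step{Step 3: the weights.} Say that a community is at \emph{level} $k$ if exactly a fraction $f=3^{-k}$ of each of its groups is absent. At level $0$ its conditional mean $F$ is zero. Let $1\le k\le k_0$, and let $V_A$ consist of the rows of $V$ for the taxa present. Then $(\Si_0)_{AA}V_A=V_A\{fI+(1-f)\Gamma\}$, so
\[
F=\kappa^{1/2}e_1^T\{fI+(1-f)\Gamma\}^{-1}V_A^Tx_A .
\]
Put $s=f/\{(1-f)\kappa\}$, $q=(LL^T+sI)^{-1}e_1$, $w=q/\|q\|$ and $m=fN$. Then
\begin{equation}\label{field}
F=\alpha_k\,m^{-1/2}\sum_{j=1}^{2J}w_j\sum_{i\in A\,\cap\,{\rm group}\ j}x_i ,
\end{equation}
where $\alpha_k$ lies between two positive constants that do not depend on $J$ or $N$.

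Let $S_0$ be the submatrix of $S$ with odd rows and even columns. By the Schur complement formula, the odd-odd block of $(LL^T+sI)^{-1}$ is the inverse of
\[
\Psi=(1+s)I+tS_0S_0^T,\qquad t=a^2s/(1+s).
\]
This matrix is positive definite and tridiagonal, with off-diagonal entries $t$ and diagonal entries at most $1+s+2t$. Let $\Psi_{>i}$ be its principal submatrix on the indices exceeding $i$. Cramer's rule and Fischer's determinant inequality give
\[
|q_{2i-1}|=t^{i-1}\frac{\det\Psi_{>i}}{\det\Psi}\ge\frac{t^{i-1}}{(1+s+2t)^i}.
\]
Since $\|q\|\le1/s\le1/t$, we obtain $|w_{2i-1}|\ge\beta^i$, where $\beta\le1/e$ is the minimum of $t/(1+s+2t)$ over $1\le k\le k_0$. This number does not depend on $J$ or $N$.

Now fix $N=3^{k_0}m_1$, with $m_1\ge m_0(\beta,\gamma)$ even, and put $b_0=4N$ and $J=\lfloor d/(4N)\rfloor$. The remaining $d-4NJ$ taxa are independent standard normal variables that are always present.

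\step{Step 4: advancing a community.} Take a community at level $k-1$. Divide the $3m$ absent taxa of each group into $m$ cells, and call their values $z$. Admitting the taxa kept by a selection $\sigma$ leads to level $k$. By \eqref{field} the new conditional mean is $\alpha_k\Phi_\sigma$, where $y$ is a function of the taxa already present.

An \emph{advance} admits the taxa kept by $\sigma$ with probability $h_\sigma$, and we then call it a success. With the remaining probability $1-\sum_\sigma h_\sigma\ge0$ it fails and admits the whole community. The probability of each outcome depends only on the taxa present after that outcome. Since admitted taxa are never removed, any procedure built from advances satisfies \eqref{mar}. After a success, $|F|\le Ce^{-J/2}$.

We now bound the probability of success under $P_0$, given a history in which all earlier advances succeeded. Given this history, $z$ has its Gaussian conditional law. By the form of $\Om_0$, the projection of $z$ on the space of within-group contrasts is standard normal on that space and independent of the group totals. Writing $\bar z_c$ for a cell mean,
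\[
\Phi_\sigma=y+\frac{2}{3\sqrt m}\sum_cw_c(z_{c1}+z_{c2}+z_{c3})+\frac1{\sqrt m}\sum_cw_c(\bar z_c-z_{c\sigma_c}).
\]
The last term is a contrast with variance $2/3$. The $\xi_c^\sigma$ are contrasts orthogonal to it and to each other, so they are i.i.d.\ $N(0,2)$ and independent of $\Phi_\sigma$. The middle term differs from $\frac23\sqrt{N/m}\,w^TV^TX^{(l)}$ by a known quantity, so its conditional variance is at most $\frac49\,3^k\|\Gamma\|_2$. By the tower property, the conditional mean of $\alpha_k\Phi_\sigma$ is the current $F$. Hence $\Phi_\sigma$ has mean in $[-\gamma,\gamma]$ for large $J$. By Lemma \ref{tune}(c), the probability of success is at least
\begin{equation}\label{succ}
(1-6\gamma)\big(1+2\cdot3^{k-1}\|\Gamma\|_2\big)^{-1/2}\ \ge\ 1-6\gamma-3^{k-1}\|\Gamma\|_2 .
\end{equation}

\step{Step 5: the mechanisms.} We give two mechanisms. Each starts with both communities at level $0$, after permuting the labels within each group uniformly and independently. Under $P_0$, the absent taxa of the groups are then independent uniform subsets, given their sizes.

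The first mechanism advances community 1 once. On success it admits all of community 2, and on failure none of it. By \eqref{gam} and \eqref{succ}, success has probability at least $0.94/\sqrt3>0.54$. Under $P_0$, a pair is therefore present with probability at least $0.54$ within community 2, at least $0.36$ across the communities, and at least $0.4$ within community 1. By \eqref{tilt}, under $p^\pm$ each pair is incomplete with probability at most $1.01\times0.64<2/3$.

The second mechanism runs rounds $k=1,\dots,k_0$. In round $k$ it advances community 1 and then community 2 to level $k$, and it stops at the first failure. After a failure in round $k$, one community is complete and the other lacks a fraction at most $3^{-(k-1)}$ of each group. So a given taxon is absent with $P_0$-probability at most
\[
3^{-k_0}+\sum_{k=1}^{k_0}2\Big(6\gamma+\frac{2\cdot3^{k-1}}K\Big)3^{-(k-1)}\le\frac{2+4k_0}K\le\frac{6\log(eK)}K .
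\]
By \eqref{tilt} and a union bound, under $p^\pm$ each pair is incomplete with probability at most $13\log(eK)/K$.

One of these two mechanisms thus satisfies (A1) with $\delta=\delta_K$. In both, at the end some community is either entirely absent or in the state left by a successful advance. Hence $\min(|F_1|,|F_2|)\le Ce^{-J/2}$ always, and \eqref{tv} completes the proof. \done

\pf{Corollary \ref{cor}}
The laws of $n$ specimens are within $ne^{-c_0d}\le1/4$ in total variation, so Le Cam's lemma gives the first claim. For the second, let $d'=\max\{\lceil d_0\rceil,\lceil c_0^{-1}\log4n\rceil\}\le d$. Take $\lfloor d/d'\rfloor$ independent copies of the construction in dimension $d'$, each with its own sign, and pad as before. By independence (A1) holds with $\delta_K^2$. Changing one sign moves the corresponding block by at least $c_0$ in Frobenius norm, and moves the law of the data by at most $1/4$. Assouad's lemma gives a squared Frobenius risk of at least $c\lfloor d/d'\rfloor$. \done

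\pf{Theorem \ref{seq}}
For standard normal $Z$, $E|1+tZ|^{1/2}=1-t^2/8+o(t^2)$ as $t\to0$. So we can fix $s\in(0,1)$ with
\[
\lambda:=\sup_{s/2\le t\le s}E|1+tZ|^{1/2}<1 .
\]
Let $m_k\ge2$ be the least integer with $\lambda^{m_k}\le1/(16k^2)$. For $1\le k\le J$, let group $k$ consist of $2m_k$ independent standard normal variables $X_j$, each with weight $w_j=s2^{-k}$. Let $X_0=\pm a\,w^TX+Z$, with $Z$ independent and $0<a\le1$. As $m_k=O(\log 2k)$, we may take $J\asymp d/\log d$ and pad to dimension $d$. The matrices are
\[
\Si^\pm=\begin{pmatrix}1+a^2\|w\|^2&\pm aw^T\\ \pm aw&I\end{pmatrix},\qquad
\Om^\pm=\begin{pmatrix}1&\mp aw^T\\ \mp aw&I+a^2ww^T\end{pmatrix}.
\]
Since $\sum_{k\ge1}m_k2^{-kq}<\infty$, (i) and (ii) hold for a small $a=a(K)$.

The mechanism first admits a uniformly random half of every group. Let $F=\sum w_jX_j$, summed over the taxa admitted so far. While $2^{-k}<|F|\le2^{1-k}$ for some $1\le k\le J$, it admits a new taxon of group $k$. If that group is exhausted, or if $|F|>1$, it stops. If $|F|\le2^{-J}$, it admits $X_0$ and stops.

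Let $F_i$ be the value of $F$ after $i$ single admissions. The ratio of the new weight to $|F_i|$ always lies in $[s/2,s]$. So $\lambda^{-i}|F_i|^{1/2}$, stopped with the process, is a nonnegative supermartingale. Suppose that $|F_0|\le1/16$. By the maximal inequality, $|F|$ ever exceeds $1$ with probability at most $1/4$. To stop by exhausting group $k$, the process must be in the $k$th interval at least $m_k$ steps after first entering it. This has probability at most $\sqrt2\lambda^{m_k}$, and the sum over $k$ is less than $1/4$. Hence $X_0$ is admitted with conditional probability at least $1/2$.

Whichever halves are chosen, $F_0$ is a centered Gaussian variable with bounded variance, so $P(|F_0|\le1/16)\ge c_1$ for an absolute $c_1>0$. Therefore (A1) holds with $\delta_0=\min(c_1/4,1/6)$.

The process has the same law under both signs until $X_0$ is admitted. At that point $X_0$ is conditionally $N(\pm aF,\sigma^2)$, with the same $\sigma\ge1$ under both signs and $|F|\le2^{-J}$. The total variation distance is thus at most $2^{-J}$. \done

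\subsection{The Upper Bounds}

In the next lemma and the proof of Theorem \ref{easy}, constants depend only on $K$ and $b$. Call a matrix \emph{local} if $|Q_{jk}|\le Ce^{-c|j-k|}$. Banded matrices with bounded entries are local, and so are sums and products of local matrices. For $\tau>0$ and a center $j_0$, let $W$ be the diagonal matrix with $W_{jj}=e^{-\tau|j-j_0|}$. The following lemma is the classical argument of Combes and Thomas (1973); see also Demko, Moss and Smith (1984).

\begin{lem}\label{ct}
If $Q$ is local and $\tau$ is small, then $\|W^{\pm1}QW^{\mp1}-Q\|_2\le C\tau$. If also $Q\succeq K^{-1}I$, then $(Q_{BB})^{-1}$, padded with zeros, is local uniformly in $B\subseteq\{1,\dots,d\}$.
\end{lem}

\pf{Lemma \ref{ct}}
We have $|W_{jj}/W_{kk}-1|\le\tau|j-k|e^{\tau|j-k|}$. Bounding absolute row and column sums gives the first claim, for $Q$ and for every $Q_{BB}$. For a small fixed $\tau$ it follows that $\|W(Q_{BB})^{-1}W^{-1}\|_2\le2K$. With center $j$, this bounds the $(j,k)$ entry of $(Q_{BB})^{-1}$ by $2Ke^{-\tau|j-k|}$. \done

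\pf{Theorem \ref{easy}}
For a specimen let $B=A^c$, let $\Pi$ be the coordinate projection on $B$, and let $Y=E_\theta[X-\mu\mid X_A]$. Let $\Xi$ be the conditional covariance $(\Om_{BB})^{-1}$, padded with zeros. Primes denote the same objects at $\theta'=\hat\theta$. Put $\zeta=4\eta\log(e/\eta)$, so that $K\zeta\le0.08$.

\step{Step 1: a good event.} Set $Y_0=1$. Each other $Y_k$ is a conditional expectation of a centered Gaussian variable of variance at most one, and is therefore sub-Gaussian. The two averages in $r(\theta)$ have means $0$ and $\Si$, by the tower property. Let $\lambda=C\sqrt{\log d/n}$. By Bernstein's inequality and a union bound, with probability at least $1-d^{-2}$ we have $r(\theta)\le\lambda$ and
\begin{equation}\label{good}
\big|(\avg-\bar E)\,{\bf 1}\{j\in B\}Y_kY_l\big|\le\lambda\qquad(1\le j\le d,\ 0\le k,l\le d).
\end{equation}
We work on this event. On it $r(\theta')\le\lambda$ as well.

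A Gaussian variable $\xi$ with $E\xi^2=1$, centered or not, has $Ee^{\xi^2/4}\le2$. By Jensen's inequality, its second moment restricted to an event of probability at most $\eta$ is at most $\zeta$. Now $\bar P(j\in B)\le\eta$ by (A1). So conditional Jensen and \eqref{good} give, simultaneously for all matrices $Q$ with rows $Q_j$ and all vectors $v$,
\begin{align}
\avg\|\Pi(QY+v)\|^2&\le\zeta\big(\|Q\Si^{1/2}\|_F^2+\|v\|^2\big)+\lambda\sum_j\big(\|Q_j\|_1+|v_j|\big)^2,\label{m1}\\
\avg\|\Pi Q\Si^{1/2}\|_F^2&\le(\zeta+\lambda)\|Q\Si^{1/2}\|_F^2.\label{m2}
\end{align}

\step{Step 2: the error equations.} Let $\nu=\mu'-\mu$, $D=\Om'-\Om$ and $Z=Y'+\nu-Y$. The vector $Z$ is supported on $B$, and $(\Om Y)_B=(\Om'Y')_B=0$. Therefore
\[
Z=-\Xi'(DY-\Om'\nu),\qquad\Xi-\Xi'=\Xi'D\Xi .
\]
From $r(\theta)\le\lambda$ and $r(\theta')\le\lambda$ we get $\|\avg Z-\nu\|_\infty\le2\lambda$ and
\begin{equation}\label{err}
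\Si-\Si'=\nu\nu^T-\avg\big(ZZ^T+ZY^T+YZ^T\big)+\avg\Xi'D\Xi+R,
\end{equation}
where $\|R\|_\infty\le2\lambda(1+\|\nu\|_\infty)$.

We shall test \eqref{err} against a localized version of $H=\Om'(\Om+\Om')^{-1}D$. With $\Lambda=\Si^{1/2}\Om'\Si^{1/2}$ we have $H=\Om^{1/2}\Lambda(\Lambda+I)^{-1}(\Lambda-I)\Om^{1/2}$. Hence $H$ is symmetric and
\begin{equation}\label{H}
-\Om'\preceq H\preceq\Om',\qquad H\Si H\preceq D\Si D .
\end{equation}

\step{Step 3: localization.} Let $\Delta$ be $\Si'-\Si$ for the class $\mathcal M$ and $D$ for the class $\mathcal U$, so that $\Delta$ is $b$-banded. Let $\rho=\max(\|\Delta\|_\infty,\|\nu\|_\infty)$, and center $W$ at a row where this maximum is attained. The small constant $\tau$ will be chosen last, and no $C$ in Steps 3 and 4 depends on it. Take $n/\log d$ so large that $\lambda\le\tau^2$. Suppose, for a contradiction, that $\rho\ge\lambda/\tau^2$. Define
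\[
U=\|WD\Si^{1/2}\|_F,\qquad\alpha=\|\Om'^{1/2}W\nu\|,\qquad\cE^2=U^2+K\alpha^2 .
\]
By Lemma \ref{ct}, the matrices $\Si,\Si',\Om,\Om',(\Om+\Om')^{-1}$ and $\Xi'$ are local. Since $\Si-\Si'=\Si'D\Si$, we have $\|W(\Si-\Si')\|_F\le CU$. By the choice of center, $\rho\le C\cE$ for either class.

Each of $D$ and $H$ is $\|\Delta\|_\infty$ times a local matrix, and $\sum_jW_{jj}^2\le C/\tau$. Summing entries gives
\begin{equation}\label{comm}
\|HW-WH\|_F\le C\sqrt\tau\,\rho,\qquad\|WHW\|_1\le C\|\Delta\|_\infty/\tau .
\end{equation}
Also, row $j$ of each of $WD$, $HW$ and $W\Om'\nu$ has absolute sum at most $C\rho W_{jj}$. For these choices of $Q$ and $v$, the last term of \eqref{m1} is at most $C\lambda\rho^2/\tau\le C\tau\cE^2$.

Write $x\lesssim y$ for $x\le y+C\sqrt\tau\,\cE^2$. By \eqref{H} and \eqref{comm}, $\|HW\Si^{1/2}\|_F^2\lesssim U^2$. By Lemma \ref{ct}, $\|W\Om'\nu\|^2\lesssim K\alpha^2$.

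\step{Step 4: contraction.} Since $\Xi'\Om'\Xi'=\Xi'\preceq I$, Lemma \ref{ct} gives $\|\Om'^{1/2}W\Xi'W^{-1}\|_2\le1+C\tau$. So, by \eqref{m1},
\[
z^2:=\avg\|\Om'^{1/2}WZ\|^2\le(1+C\tau)\avg\|\Pi W(DY-\Om'\nu)\|^2\lesssim\zeta\cE^2 .
\]
From $\|\avg Z-\nu\|_\infty\le2\lambda$ we get $\alpha\le z+C\lambda/\sqrt\tau$, and hence $\alpha^2\lesssim\zeta\cE^2$.

Take the trace inner product of \eqref{err} with $WHW$. By \eqref{comm}, the left side differs by at most $C\sqrt\tau\cE^2$ from
\[
\tr\{WH(\Si-\Si')W\}=\tr\big[\{W\Om'(\Om+\Om')^{-1}W^{-1}\}\,P\,\{W^{-1}\Si'W\}\big],
\]
where $P=WD\Si DW\succeq0$ has trace $U^2$. By Lemma \ref{ct} this is at least $\tr\{(\Om+\Om')^{-1}P\}-C\tau U^2\ge U^2/(2K)-C\tau U^2$.

The terms on the right side are bounded as follows.
\begin{itemize}
\item By \eqref{H}, the terms $\nu\nu^T$ and $-ZZ^T$ contribute at most $\alpha^2+z^2\lesssim2\zeta\cE^2$.
\item Since $Z=\Pi Z$, the two cross terms contribute at most $\avg\|WZ\|^2+\avg\|\Pi HWY\|^2\lesssim2\zeta\cE^2$, by \eqref{m1}.
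\item Since $\Xi\preceq\Si$, we have $|\tr(\Xi'D\Xi WHW)|\le(1+C\tau)\|\Pi WD\Si^{1/2}\|_F\|\Pi HW\Si^{1/2}\|_F$. Its average is $\lesssim\zeta\cE^2$, by \eqref{m2}.
\item Since $\|\Delta\|_\infty\le\min(\rho,K)$, the remainder $R$ contributes at most $C\lambda\rho/\tau\le C\tau\cE^2$.
\end{itemize}
Thus $U^2\lesssim10K\zeta\cE^2$. Adding $K\alpha^2$ gives
\[
\cE^2\le(11K\zeta+C\sqrt\tau)\,\cE^2\le(0.88+C\sqrt\tau)\,\cE^2 .
\]
For small $\tau=\tau(K,b)$ this contradicts $\cE\ge c\rho>0$. Hence $\rho<\lambda/\tau^2$. The theorem follows from $\|\Delta\|_2\le(2b+1)\rho$ and $\Si-\Si'=\Si'D\Si$. \done

\pf{Theorem \ref{upper}}
Constants depend only on $K$. Let $\mathcal F\subset\Theta_K$ be a $1/n$-net for the distance $\|\mu-\mu'\|+\|\Si-\Si'\|_F$, with $\log|\mathcal F|\le Cd^2\log(dn)$. Let $\hat\theta$ maximize $\prod_ip_{\theta',A_i}(X_{i,A_i})$ over $\theta'\in\mathcal F$. Write $\ell(\theta')$ for the log likelihood ratio of $\theta'$ to $\theta$. By \eqref{mar},
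\[
h^2(\theta'):=\tfrac12\bar E\Big(\sqrt{p_{\theta',A}/p_{\theta,A}}-1\Big)^2=1-\bar E\sqrt{p_{\theta',A}/p_{\theta,A}},
\]
so $Ee^{\ell(\theta')/2}\le e^{-nh^2(\theta')}$. As in Barron and Cover (1991), Markov's inequality and a union bound give
\[
\ell(\theta')/2\le-nh^2(\theta')+\log(8|\mathcal F|)\quad\text{for all }\theta'\in\mathcal F,
\]
with probability at least $7/8$. For the net point $\theta^*$ nearest to $\theta$, $-E\ell(\theta^*)$ is at most $n$ times the complete data Kullback--Leibler divergence, hence at most $C$. Also $E\ell(\theta^*)_+\le Ee^{\ell(\theta^*)}=1$. So $\ell(\hat\theta)\ge\ell(\theta^*)\ge-C$ with probability at least $7/8$. On both events, $h^2(\hat\theta)\le Cd^2\log(dn)/n$.

Now fix $\theta'\in\Theta_K$, and let $\rho=\|\Si'-\Si\|_\infty\le1$ be attained at $(l,m)$. By (A1), some configuration $A_0$ containing $l$ and $m$ has probability $\pi\ge\delta2^{-d}$. The quadratic polynomial $f=\log(p_{\theta',A_0}/p_{\theta,A_0})$ has variance at least $c\rho^2$ under $N(\mu,\Si)$. By Lemma \ref{cw}, $|f|\le c\pi^2\rho$ has probability at most $\pi/2$. Thus the event $\{A=A_0,\ |f|>c\pi^2\rho\}$ has probability at least $\pi/2$, and $h^2(\theta')\ge c\pi^5\rho^2$. Finally, $\|\Si'-\Si\|_2\le d\rho$ and $\|\Om'-\Om\|_2\le K^2d\rho$. \done

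\pf{Theorem \ref{main}}
At $\eta=1/\{400K\log(eK)\}$ we have $\log(e/\eta)\le8\log(eK)$, and $\eta\log(e/\eta)$ is increasing. So Theorem \ref{easy} applies in the first range and gives $n^*\le C\log d$. For small $\varepsilon$, Fano's lemma applied to complete data and the $d$ matrices $I-3\varepsilon e_je_j^T$ gives $n^*\ge c\log d$. In the second range $\delta\le\delta_K$. For $\varepsilon<c_0/2$, Corollary \ref{cor} gives $n^*\ge e^{c_0d}/4$, and Theorem \ref{upper} gives $n^*\le e^{Cd}$. Each argument applies to $\Om$ and to both norms. \done

\section*{References}

\begin{enumerate}
\itemsep 0pt
\item Barron, A. and Cover, T. (1991). Minimum complexity density estimation. {\it IEEE Trans. Inform. Theory} {\bf 37}, 1034--1054.
\item Bhattacharyya, A., Daskalakis, C., Gouleakis, T. and Wang, Y. (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.
\item Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. {\it Ann. Statist.} {\bf 36}, 2577--2604.
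\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. {\it J. Amer. Statist. Assoc.} {\bf 106}, 594--607.
\item Cai, T. and Zhang, A. (2016). Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. {\it J. Multivariate Anal.} {\bf 150}, 55--74.
\item Caramanis, C., Kalavasis, A. and Kouridakis, A. (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\it Math. Res. Lett.} {\bf 8}, 233--248.
\item Ch\'erief-Abdellatif, B.-E. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.
\item Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. {\it Comm. Math. Phys.} {\bf 34}, 251--270.
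\item Demko, S., Moss, W. and Smith, P. (1984). Decay rates for inverses of band matrices. {\it Math. Comp.} {\bf 43}, 491--499.
\item Dempster, A., Laird, N. and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\it J. Roy. Statist. Soc. B} {\bf 39}, 1--38.
\item Fukami, T. (2015). Historical contingency in community assembly: integrating niches, species pools, and priority effects. {\it Annu. Rev. Ecol. Evol. Syst.} {\bf 46}, 1--23.
\item Kaul, A., Davidov, O. and Peddada, S. D. (2016). Analysis of high dimensional compositional data containing structural zeros with applications to microbiome data. arXiv:1605.06193.
\item Loh, P. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\it Ann. Statist.} {\bf 40}, 1637--1664.
\item Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. {\it Bernoulli} {\bf 20}, 1029--1058.
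\item Lueker, G. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. {\it Random Structures Algorithms} {\bf 12}, 51--62.
\item Robins, J. and Gill, R. (1997). Non-response models for the analysis of non-monotone ignorable missing data. {\it Stat. Med.} {\bf 16}, 39--56.
\item Rubin, D. (1976). Inference and missing data. {\it Biometrika} {\bf 63}, 581--592.
\item St\"adler, N. and B\"uhlmann, P. (2012). Missing values: sparse inverse covariance estimation and an extension to sparse regression. {\it Stat. Comput.} {\bf 22}, 219--235.
\item Tsybakov, A. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.
\item Zou, Y., Hu, H., Kremling, G. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
\end{enumerate}

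\end{document}
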